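# Optimal Splitting for Target-Aware Bayesian Inference: How Many Proposals Does It Take to Beat Self-Normalization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Target-aware Bayesian inference (TABI) gets below the error bound of self-normalized importance sampling (SNIS) by cutting an expectation into three parts and giving each its own proposal. We ask for the best possible use of $k$ proposals when there are $d$ target functions and each proposal has relative effective sample size at least $\rho$ for the density it is aimed at. We find the exact local asymptotic minimax error over all adaptive algorithms that learn about the posterior through such proposals. It is achieved by splitting the integrand, with the best split governed by an intersection of $k$ Euclidean balls. For one target, two proposals are optimal, and they beat the best SNIS estimator exactly when $\rho>1/2$. As $\rho\to1$, the error constant vanishes for $d$ nondegenerate targets if and only if $k\ge d+1$. For fixed $\rho<1$ and many isotropic targets, however, the ratio of the optimal error to the SNIS bound is $(\rho^{-1}-1)/(1-\rho k^{-2/d})+o(1)$, so beating the bound takes exponentially many proposals. Finally, we show that the annealed and nested versions of TABI cannot beat the bound, even when their Markov moves are replaced by exact independent draws.

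**Keywords:** Bayesian inference, importance sampling, minimax lower bounds, effective sample size, quantization

## 1. Introduction

A Bayesian analysis usually ends with a list of posterior expectations, such as parameter means, predictive probabilities, or the expected losses of competing actions. Collect these into a vector $\mu=\mathbb E_\pi[f(x)]\in\mathbb R^d$. Even with its optimal proposal, self-normalized importance sampling (SNIS) estimates $\mu$ from $N$ samples with asymptotic mean squared error (MSE) $m^2/N$, where $m=\mathbb E_\pi\|f(x)-\mu\|$ (Hesterberg, 1988).

Rainforth et al. (2020) showed how to escape this bound for scalar $f$. Their *target-aware Bayesian inference* (TABI) estimator uses separate proposals for the positive part of the numerator, its negative part, and the evidence. When all three proposals are perfect, its error is zero.

This leaves open whether the three-way split is the right one, and what replaces the SNIS bound when proposals are good but imperfect. Suppose that we can fit a proposal to any density of our choosing with relative effective sample size at least $\rho$, and that we can afford to do so $k$ times. *What should the proposals be aimed at, and how small can the error be?*

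We answer this exactly. Over all algorithms that learn about the posterior through these proposals, the local minimax MSE is asymptotically $V_k(\rho)/N$, where

$$
\sqrt{V_k(\rho)}=\inf_{g_1+\dots+g_k=f-\mu}\ \sum_{j=1}^k\sqrt{\rho^{-1}\big(\mathbb E_\pi\|g_j\|\big)^2-\big\|\mathbb E_\pi g_j\big\|^2}.
$$

The upper bound comes from running ordinary importance sampling on each part $g_j$. The lower bound shows that sample reuse, control variates built from the proposals, and adaptive choices of proposal cannot improve this guarantee. TABI's principle of splitting the integrand is therefore optimal, although its particular split generally is not.

The formula behaves very differently in two regimes. As $\rho\to1$, each proposal after the first removes one dimension from the problem, and $d+1$ proposals remove them all. For any fixed $\rho<1$, the problem instead becomes one of vector quantization. For isotropic targets and large $d$,

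$$
\frac{V_k(\rho)}{m^2}=\frac{\rho^{-1}-1}{1-\rho\,k^{-2/d}}+o(1).
$$

To see the size of the difference, consider the mean of a 500-dimensional spherical Gaussian posterior. With 501 perfect proposals the error is zero. With proposals of 80% effective sample size, more than seven million are needed to guarantee any improvement on the SNIS bound.

Section 2 sets out the model. Section 3 gives the minimax theorem and its geometric form, and discusses related work. Sections 4 and 5 treat the two regimes above. Section 6 extends the lower bound to methods such as annealed importance sampling and nested sampling.

## 2. Background

### 2.1. Problem Setting

We write $\pi(\varphi)$ for $\int\varphi\,d\pi$, and $\|\cdot\|$ for the Euclidean norm. Fix a probability measure $\pi$ on a space $\mathcal X$ and a function $f:\mathcal X\to\mathbb R^d$ with $\pi\|f\|<\infty$. No higher moment is needed. Put

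$$
\mu=\pi(f),\qquad g=f-\mu,\qquad m=\pi\|g\|,
$$

and assume that $m>0$.

A lower bound over all algorithms cannot concern a single posterior, since an algorithm could simply output $\mu$. We therefore let the true unnormalized posterior $\Gamma(dx)=\gamma(x)\,dx$ range over a neighborhood of $\pi$:

$$
\mathcal N_\delta=\big\{\Gamma:\ d\Gamma/d\pi=Z\theta(x)\text{ with }Z>0\text{ and }1-\delta\le\theta(x)\le1+\delta\big\}.
$$

The goal is to estimate $\mu_\Gamma=\Gamma(f)/\Gamma(1)$. We will let $N\to\infty$ before $\delta\to0$. Knowledge of $\pi$ can then guide the design of an estimator, but is too coarse to supply the answer.

### 2.2. Self-Normalization and TABI

SNIS with proposal $q$ has asymptotic variance $N^{-1}\int\|g\|^2\pi^2/q$, summed over coordinates. By Cauchy–Schwarz this is at least $m^2/N$, with equality for $q^*=\|g\|\pi/m$.

For $d=1$, TABI writes $\mu_\Gamma=(\Gamma(f^+)-\Gamma(f^-))/\Gamma(1)$. It estimates the three integrals independently, with proposals aimed at $f^+\gamma$, $f^-\gamma$ and $\gamma$.

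### 2.3. Proposals of a Given Efficiency

We take $\mathcal X$ to be the set where $\gamma>0$, and describe a normalized proposal $q$ by the ratio $r=q/\gamma$, which satisfies $\Gamma(r)\le1$. A draw lands in $dx$ with probability $r(x)\Gamma(dx)$. With the remaining probability it falls outside $\mathcal X$ and is recorded as a *miss*.

For $h\ge0$ with $0<\pi(h)<\infty$, the *efficiency* of this proposal for the density $h\gamma$ is

$$
\frac{\Gamma(h)^2}{\Gamma(h^2/r)},
$$

with $0/0=0$. This is the population effective sample size per draw. Efficiency $\rho$ means that the weights $h\gamma/q$ have relative variance

$$
\chi^2:=\rho^{-1}-1 .
$$

A *supplier* answers each request $h$ with a proposal of efficiency at least $\rho$. An *algorithm* makes at most $k$ requests and is told each resulting function $r$ in full. It makes $N$ draws in total, each a fresh draw from one of its proposals, and outputs an estimate $\hat\mu$. Every choice may depend measurably on $\pi,f,\rho,\delta$, on everything seen so far, and on independent randomness. Evaluating $f$ and the ratios $r$ is free.

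The algorithm has no other way to integrate. This is the model of Monte Carlo proposed by Kong et al. (2003), in which integrands are known and the underlying measure is not. Our object of study is

$$
V_k(\rho)=\lim_{\delta\downarrow0}\ \lim_{N\to\infty}\ N\inf_{\text{algorithms}}\ \sup_{\Gamma\in\mathcal N_\delta,\ \text{suppliers}}\ \mathbb E\|\hat\mu-\mu_\Gamma\|^2 . \tag{1}
$$

Our proofs show that the inner limit can be read as either $\liminf$ or $\limsup$ without changing $V_k(\rho)$. We allow $k=\infty$, and assume $0<\rho<1$ unless stated otherwise.

## 3. Optimal Splitting

### 3.1. Split Estimators

A *split* is a decomposition $g=g_1+\dots+g_k$ into integrable $\mathbb R^d$-valued functions, which may overlap and cancel. Given a split and a small $\eta>0$, request proposals for $h_j=\|g_j\|+\eta$, draw $N_j$ points $x_{j,n}$ from the $j$th, and form

$$
\hat\mu=\mu+\frac{\hat E}{\hat Z},\qquad
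\hat E=\sum_{j=1}^k\frac1{N_j}\sum_{n=1}^{N_j}\frac{g_j(x_{j,n})}{r_j(x_{j,n})},\qquad
\hat Z=\frac1{N_1}\sum_{n=1}^{N_1}\frac1{r_1(x_{1,n})}. \tag{2}
$$

Misses contribute zero. Because $g$ is centered, the contribution of $\hat Z$ to the error disappears as $\delta\to0$. As $\eta\to0$ too, the standard deviation of a single term for part $j$, divided by $\Gamma(1)$, is at most $c(g_j)$, where

$$
c(\varphi)=\sqrt{\rho^{-1}(\pi\|\varphi\|)^2-\|\pi(\varphi)\|^2}\ \ge\ \chi\,\pi\|\varphi\|. \tag{3}
$$

Taking $N_j\propto c(g_j)$ adds these standard deviations. This leads us to define

$$
T_k(\varphi)=\inf_{\varphi_1+\dots+\varphi_k=\varphi}\ \sum_{j=1}^kc(\varphi_j),\qquad T_\infty=\inf_kT_k .
$$

### 3.2. The Fundamental Limit

Our main result is that no algorithm has a better guarantee than the best split estimators.

**Theorem 1** *For every $1\le k\le\infty$ and $0<\rho<1$,*

$$
V_k(\rho)=T_k(g)^2 .
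$$

**Proof** See Appendices A.1 and A.2. ■

The difficulty in the lower bound is that the proposals are chosen adaptively. The usual van Trees inequality averages the Fisher information over these choices. An average of $k$-proposal designs looks like a design with more than $k$ proposals, so the dependence on $k$ is lost. We instead choose a least favorable perturbation of the posterior *after* the algorithm has finished, and control the effect of this dependence with a martingale bound.

### 3.3. A Geometric Form

The optimization defining $T_k$ is over functions, but it reduces to an optimization over $k$ vectors. For $u_1,\dots,u_k\in\mathbb R^d$, let

$$
R(u_j)=\sqrt{\frac{1+\|u_j\|^2}{\rho}},\qquad B(u)=\bigcap_{j=1}^k\big\{y:\|y+u_j\|\le R(u_j)\big\}.
$$

Write $\sigma_C(z)=\sup_{y\in C}\langle y,z\rangle$ for the support function of a set $C$. We will use the following fact (Rockafellar, 1970, Corollary 16.4.1). If finitely many convex sets $C_j$ in a Euclidean space have a common interior point, then

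$$
\sigma_{\cap_jC_j}(z)=\inf\Big\{\sum_j\sigma_{C_j}(z_j):\ \sum_jz_j=z\Big\}. \tag{4}
$$

**Theorem 2** *For finite $k$,*

$$
T_k(g)=\inf_{u_1,\dots,u_k\in\mathbb R^d}\ \pi\big(\sigma_{B(u)}(g)\big).
$$

*Moreover, $c$ and all $T_k$ are Lipschitz on $L^1(\pi;\mathbb R^d)$ with constant $\Lambda=(1+\rho^{-1})/\chi$.*

**Proof** For a single vector $u$, the ball with center $-u$ and radius $R(u)$ has support function $F_u(z)=R(u)\|z\|-\langle u,z\rangle$. Let $\varphi\ne0$ and $\beta=\pi(\varphi)$. Cauchy–Schwarz gives

$$
c(\varphi)+\langle u,\beta\rangle\le\sqrt{1+\|u\|^2}\sqrt{c(\varphi)^2+\|\beta\|^2}=R(u)\,\pi\|\varphi\|,
$$

with equality at $u=\beta/c(\varphi)$. Hence $c(\varphi)=\min_u\pi(F_u(\varphi))$. By (3), the minimum can be restricted to $\|u\|\le1/\chi$, where $F_u$ is $\Lambda$-Lipschitz. Thus $c$ is $\Lambda$-Lipschitz. So is $T_k$, because a perturbation can be absorbed into the first part of a split.

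We now have $T_k(g)=\inf_u\inf_{\text{splits}}\pi\big(\sum_jF_{u_j}(g_j)\big)$. Every ball contains $0$ in its interior, so (4) identifies the pointwise infimum of the integrand as $\sigma_{B(u)}(g(x))$. To approach it measurably, take $(g_1(x),\dots,g_{k-1}(x))$ to be the first point of a fixed countable dense set that comes within $\varepsilon$ of it. The resulting parts are integrable, since $F_{u_j}(z)\ge(R(u_j)-\|u_j\|)\|z\|$ and $R(u_j)>\|u_j\|$. ■

### 3.4. Discussion and First Consequences

**Corollary 3** *For all $k$, we have $\chi^2m^2\le V_k(\rho)\le V_1(\rho)=m^2/\rho$. If $d=1$ and $k\ge2$, then $V_k(\rho)=\chi^2m^2$.*

**Proof** The lower bound follows from (3) and the triangle inequality. Since $\pi(g)=0$, we have $c(g)^2=m^2/\rho$. For $d=1$, the parts $g^+$ and $-g^-$ both give equality in (3). ■

Splitting therefore improves on a single proposal of the same efficiency by a factor of at most $1/(1-\rho)$. To beat the *ideal* SNIS estimator we need $\chi<1$, that is, $\rho>1/2$. For a scalar target this condition is also sufficient.

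For comparison, give each of TABI's three proposals efficiency $\rho$. Its first-order MSE, with sample sizes $N_1,N_2,N_3$, is

$$
\chi^2\Big(\frac{\pi(f^+)^2}{N_1}+\frac{\pi(f^-)^2}{N_2}+\frac{\mu^2}{N_3}\Big).
$$

The best allocation gives the constant $\chi^2(\pi|f|+|\mu|)^2$, which exceeds $\chi^2m^2$ whenever $\mu\ne0$. For an indicator function the ratio is $(1-\mu)^{-2}$, so TABI is nearly minimax for rare events.

### 3.5. Related Work

Positivisation is due to Owen and Zhou (2000). Separate proposals for the numerator and denominator were used by Lamberti et al. (2018) and Goliński et al. (2019), and Llorente and Martino (2025) survey these constructions. The closest result to ours is that of Owen (2025), who applies positivisation to an estimating equation for scalar $\mu$. His two proposals are aimed at $(f-\mu)^\pm\pi$, and his variance formula gives the constant $\chi^2m^2$. The scalar split is thus his. What Corollary 3 adds is that no algorithm, with any number of proposals, has a better guarantee.

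For several targets, Beh and Morio (2026) optimize a single proposal under general error criteria. Demange-Chryst et al. (2022) observe that one perfect control variate per nonnegative integrand gives zero variance when the reference densities are normalized. We are not aware of an earlier lower bound that depends on the number of proposals in the way that Theorem 1 does.

Multiple importance sampling (Veach and Guibas, 1995) usually starts from a given list of proposals. One then optimizes the allocation and control variates (He and Owen, 2014) or the weighting functions (Kondapaneni et al., 2019). Kong et al. (2003) and Tan (2004) develop the efficiency theory for such fixed designs. These methods can exploit favorable features of particular proposals. Theorem 1 concerns what can be guaranteed from efficiency alone when the design is also ours to choose.

Our lower bound builds on the van Trees argument (Gill and Levit, 1995), and its duality step is in the spirit of Elfving (1952). Coupled draws (Branchini and Elvira, 2024), quasi-Monte Carlo, and additional analytic integrals use information that our model does not provide, and the bound does not cover them.

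## 4. Nearly Perfect Proposals

TABI's guarantee of exactness concerns perfect proposals. As we approach that limit, the optimal split solves an $L^1$ version of principal component analysis.

**Theorem 4** *For finite $k$,*

$$
\lim_{\rho\uparrow1}V_k(\rho)=\min_{\dim L\le k-1}\big(\pi\operatorname{dist}(g,L)\big)^2,
$$

*where $L$ ranges over linear subspaces of $\mathbb R^d$. If the law of $f$ lies in no affine hyperplane, the limit is zero if and only if $k\ge d+1$.*

**Proof** Let $c_1$ denote (3) with $\rho=1$. The cost of each split decreases to $\sum_jc_1(g_j)$ as $\rho\uparrow1$, so it suffices to minimize this sum. The minimum over $L$ exists by compactness.

Given a split, the vectors $\beta_j=\pi(g_j)$ sum to zero. Their span $L$ thus has dimension at most $k-1$. If $a_j=\pi\|g_j\|>0$, then Cauchy–Schwarz with weight $\|g_j\|$ yields

$$
\pi\operatorname{dist}(g_j,L)\le\pi\Big\|g_j-\frac{\|g_j\|}{a_j}\beta_j\Big\|\le\sqrt{a_j^2-\|\beta_j\|^2}=c_1(g_j).
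$$

Summing over $j$ proves the lower bound.

Conversely, fix $L$. Let $b_1,\dots,b_k$ consist of a basis of $L$, the negative of its sum, and zeros as needed. These vectors sum to zero, and the projection of $g$ onto $L$ can be written as $\sum_jz_jb_j$ with integrable $z_j\ge0$. Let $g^\perp$ be the orthogonal remainder and $s=\|g^\perp\|$. For $t>0$, define the split

$$
g_j=g^\perp/k+w_jb_j,\qquad w_j=ts+z_j .
$$

Using Cauchy–Schwarz, orthogonality, and $\pi(g^\perp)=0$, we obtain

$$
c_1(g_j)^2\le\pi(w_j)\,\pi\Big(\frac{\|g_j\|^2}{w_j}\Big)-\|\pi(g_j)\|^2
=\frac{\pi(w_j)\,\pi(s^2/w_j)}{k^2}\le\frac{\big(\pi(s)+\pi(z_j)/t\big)\,\pi(s)}{k^2}.
$$

Letting $t\to\infty$ bounds the infimum of $\sum_jc_1(g_j)$ by $\pi(s)=\pi\operatorname{dist}(g,L)$. ■

The SNIS bound is the case $k=1$. For a standard Gaussian $f$ and $k\le d$, the limit is the squared mean norm of a standard Gaussian vector in dimension $d-k+1$. This lies between $d-k$ and $d-k+1$, so about $d/2$ proposals halve the error.

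## 5. Many Targets and Imperfect Proposals

We now keep $\rho<1$ fixed. The linear dependence on $k$ just found does not survive.

### 5.1. Bounds from Quantization

Let $\nu$ be the law of the direction $g/\|g\|$ under the optimal SNIS proposal $q^*$. For unit vectors $e_1,\dots,e_k$ and $\omega$, and for $D\in[0,1]$, put

$$
D_e(\omega)=1-\max_j\big(\langle\omega,e_j\rangle^+\big)^2,\qquad \psi(D)=\frac{\chi^2}{1-\rho D}.
$$

Thus $D_e(\omega)$ is the squared distance from $\omega$ to the nearest of the $k$ rays through the $e_j$. The optimal error lies between the values of $\psi$ at the best average distortion and the best worst-case distortion.

**Theorem 5** *For every $f$ and every finite $k$,*

$$
\psi\Big(\inf_e\nu(D_e)\Big)\ \le\ \frac{V_k(\rho)}{m^2}\ \le\ \psi\Big(\inf_e\max_{\|\omega\|=1}D_e(\omega)\Big).
$$

*In particular, $V_\infty(\rho)=\chi^2m^2$ in every dimension.*

**Proof** By Theorems 1 and 2, $\sqrt{V_k(\rho)}/m=\inf_u\nu(\sigma_{B(u)})$. Write $u_j=t_je_j$ with $t_j\ge0$. For $\ell\ge0$, the point $\ell\omega$ belongs to $B(u)$ exactly when

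$$
\ell^2+2\ell t_j\langle\omega,e_j\rangle-\chi^2t_j^2\le\rho^{-1}\qquad\text{for all }j. \tag{5}
$$

We also have the identity

$$
\psi(D)\Big(1+\frac{1-D}{\chi^2}\Big)=\rho^{-1}. \tag{6}
$$

Maximizing over $t_j\ge0$ bounds the left side of (5) by $\ell^2\big(1+(1-D_e(\omega))/\chi^2\big)$. By (6), $B(u)$ therefore contains $\sqrt{\psi(D_e(\omega))}\,\omega$. It follows that $\sigma_{B(u)}(\omega)\ge\sqrt{\psi(D_e(\omega))}$. Since $\sqrt\psi$ is convex and increasing, Jensen's inequality gives the lower bound.

For the upper bound, fix $e$ and let $D=\max_\omega D_e(\omega)$. If $D=1$, use $\psi(1)=1/\rho$ and Corollary 3. Otherwise set $s=\sqrt{1-D}$, $\ell_0=\sqrt{\psi(D)}$, and $t_j=t=s\ell_0/\chi^2$ for all $j$. Every $\omega$ has $\langle\omega,e_j\rangle\ge s$ for some $j$, so (5) implies

$$
\ell^2+2\ell ts-\chi^2t^2\le\rho^{-1}.
$$

The left side increases strictly in $\ell$, and equals $\rho^{-1}$ at $\ell_0$ by (6). Hence $B(u)$ lies in the ball of radius $\ell_0$, and $\nu(\sigma_{B(u)})\le\ell_0$. Letting $k\to\infty$ gives the last claim. ■

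### 5.2. The High-Dimensional Limit

Call the problem *isotropic* if $\nu$ is uniform on the sphere. This holds whenever $f$ is spherically symmetric about its mean. For such problems the two bounds of Theorem 5 meet as $d$ grows.

**Theorem 6** *Fix $\rho\in(0,1)$.*

*(a) For an isotropic problem with $d\ge2$ and $2\le k<\infty$,*

$$
\frac{V_k(\rho)}{m^2}\ge\psi\Big(\frac{d-1}{d+1}\,(k/2)^{-2/(d-1)}\Big).
$$

*(b) As $d\to\infty$, uniformly over $k$ and over all problems,*

$$
\frac{V_k(\rho)}{m^2}\le\frac{\rho^{-1}-1}{1-\rho\,k^{-2/d}}+o(1).
$$

*Equality holds, with the same uniformity, for isotropic problems.*

**Proof** See Appendix A.3. ■

The quantity $k^{-2/d}$ is Shannon's distortion–rate function for a standard Gaussian source with $k$ codewords. Since $\psi(D)<1$ exactly when $D<1-\chi^4$, the theorem locates the point at which splitting overtakes the ideal SNIS estimator.

**Corollary 7** *Let $\rho>1/2$. For an isotropic problem with $d\ge2$, achieving $V_k(\rho)<m^2$ requires*

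$$
k>\frac2{\mathrm e}\,(1-\chi^4)^{-(d-1)/2}.
$$

*The least sufficient $k$ is $(1-\chi^4)^{-d/2+o(d)}$.*

**Proof** Corollary 3 excludes $k=1$. For $k\ge2$, rearrange Theorem 6(a) and use $\big(\tfrac{d-1}{d+1}\big)^{(d-1)/2}\ge1/\mathrm e$. Theorem 6(b) shows that $k=\lceil D^{-d/2}\rceil$ suffices for large $d$ whenever $0<D<1-\chi^4$. ■

For $\rho=0.8$ and $d=500$, the bound is $(2/\mathrm e)(16/15)^{249.5}>7\times10^6$, as stated in the introduction.

**Remark 8** Positivisation produces parts with disjoint supports. In high dimension this can be far from optimal. Consider isotropic problems with $k^{-2/d}\to D\in(0,1)$, and any split with disjoint supports. Let $e_j$ be the direction of $\pi(g_j)$, chosen arbitrarily if that vector is zero, and fix $D'<D$. By (10) in Appendix A.3, $\nu(D_e\le D')\to0$. Therefore

$$
\|\pi(g_j)\|\le\sqrt{1-D'}\,\pi\|g_j\|+\epsilon_j,\qquad\text{with }\epsilon_j\ge0\text{ and }\sum_j\epsilon_j=o(m).
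$$

The map $x\mapsto\sqrt{\rho^{-1}-x^2}$ is decreasing and $\chi^{-1}$-Lipschitz on $[0,1]$, so $\sum_jc(g_j)\ge m\sqrt{\chi^2+D'}-o(m)$. The error of disjoint splits, relative to the SNIS bound, is thus asymptotically at least $\chi^2+D$. At $\rho=0.99$ and $D=1/2$ this is about $0.51$, whereas overlapping parts achieve $\psi(D)\approx0.02$.

## 6. A Generalized Form of the Lower Bound

Rainforth et al. (2020, Section 6) also combine TABI with annealed importance sampling and nested sampling. These methods sample from many distributions whose normalizing constants are unknown.

To include them, allow any of the $N$ draws to be a fresh *exact draw* from $h\Gamma/\Gamma(h)$. The function $h$ may be chosen adaptively and may change at every step. It does not count toward $k$, and $\Gamma(h)$ is not revealed. Let $V_k^{\rm ex}(\rho)$ be (1) for this larger class of algorithms, with the inner limit read as $\liminf$. Define

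$$
S_k(\varphi)=\inf\big\{\pi\|\varphi_0\|+T_k(\varphi-\varphi_0):\ \pi(\varphi_0)=0\big\}.
$$

**Theorem 9** *For $k\ge1$,*

$$
V_k^{\rm ex}(\rho)\ge S_k(g)^2\ge\min(1,\chi^2)\,m^2 .
$$

*If $k\in\{0,1\}$ or $\rho\le1/2$, then $V_k^{\rm ex}(\rho)=m^2$.*

**Proof** The first inequality is proved in Appendix A.2, and the second follows from (3). If $k=1$, then $g-\varphi_0$ has mean zero, so $T_1(g-\varphi_0)\ge\pi\|g-\varphi_0\|$ and $S_1(g)\ge m$. Algorithms with $k=0$ are a special case.

For the matching upper bound, use (2) with a single part and exact draws for $h=\|g\|+\eta$. The estimator then needs $r=h/\Gamma(h)$ only up to a constant, and Appendix A.1 applies with $\rho=1$. ■

For $k=0$, the lower bound persists if the algorithm also knows that the prior integrates to one. Each measure in Appendix A.2 can be rescaled to satisfy this constraint, and rescaling changes neither $\mu_\Gamma$ nor the law of an exact draw.

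Target-aware annealed importance sampling and nested sampling, with their Markov moves idealized as exact independent draws, therefore obey the SNIS bound in the sense of (1). They can still be much easier to run than the optimal SNIS sampler. The same bound applies to bridge, path and umbrella sampling with any adaptive schedule. Chen and Shao (1997) compared optimal ratio importance sampling with bridge and path sampling, and Theorem 9 extends that comparison to every algorithm in this class.

## 7. Conclusions

We have found the exact minimax error of target-aware inference with $k$ proposals of a given efficiency. Breaching the SNIS bound requires at least two normalized proposals and a relative effective sample size above one half. These conditions suffice for one target. For $d$ targets, $d+1$ proposals remove the error in the limit of perfect fit, but any fixed imperfection can make exponentially many necessary just to reach the SNIS bound.

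The results are local and asymptotic, and they take the worst case over proposals of the stated efficiency. Like the optimal SNIS proposal, the optimal split depends on the nominal posterior. We have not addressed the cost of learning that split or of fitting its proposals.

## Appendix A. Proofs

### A.1. The Upper Bound in Theorem 1

Fix a finite split, $\eta\in(0,1)$, and positive weights $\alpha_j$ summing to one. Take $N_j=\lfloor\alpha_jN\rfloor$. In (2), project $\hat E/\hat Z$ onto the ball of radius $m$ about zero, and set it to zero if $\hat Z=0$.

The estimator is unchanged when $\Gamma$ is multiplied by a constant and the $r_j$ are divided by it, so assume that $\Gamma(1)=1$. Then $|d\Gamma/d\pi-1|\le2\delta/(1-\delta)$. Hence $\Delta:=\mu_\Gamma-\mu=\Gamma(g)$ satisfies $\|\Delta\|\le2\delta m/(1-\delta)$, which is at most $m$ for $\delta\le1/3$.

Since $h_j>0$ and the efficiency is positive, $r_j>0$ almost everywhere. Thus $\mathbb E\hat E=\Delta$, $\mathbb E\hat Z=1$, and

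$$
\mathbb E\|\hat E-\Delta\|^2=\sum_j\frac{\Gamma(\|g_j\|^2/r_j)-\|\Gamma(g_j)\|^2}{N_j}\le\sum_j\frac{\rho^{-1}\Gamma(h_j)^2-\|\Gamma(g_j)\|^2}{N_j}.
$$

The summands of $\hat Z$ are nonnegative, with second moment $\Gamma(1/r_1)\le\Gamma(h_1)^2/(\rho\eta^2)\le K$. Here $K$ does not depend on $\Gamma$, the supplier, or $\delta\le1/3$. So $\operatorname{Var}\hat Z\le K/N_1$. A Chernoff bound, using $\mathrm e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$
\mathbb P(\hat Z\le1-\eta)\le\exp\big(-N_1\eta^2/(2K)\big).
$$

On this event the error is at most $2m$. On its complement, since projection is a contraction,

$$
\|\hat\mu-\mu_\Gamma\|\le\frac{\|\hat E-\Delta\|+\|\Delta\|\,|\hat Z-1|}{1-\eta}.
$$

Apply Minkowski's inequality, and let $N\to\infty$ and then $\delta\to0$. This bounds (1), read with $\limsup$, by

$$
\frac1{(1-\eta)^2}\sum_j\frac{\rho^{-1}(\pi\|g_j\|+\eta)^2-\|\pi(g_j)\|^2}{\alpha_j}.
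$$

Letting $\eta\to0$ and taking the infimum over $\alpha$ gives $\big(\sum_jc(g_j)\big)^2$. Taking the infimum over splits completes the proof. ■

### A.2. The Lower Bounds in Theorems 1 and 9

We prove both bounds together.

**Step 1: Discretization.** Take a finite partition $A_1,\dots,A_p$ of $\mathcal X$ with $\pi_i=\pi(A_i)>0$. Let $\bar g$ be the conditional expectation of $g$ given the partition, with values $\bar g_i$. Put $\tau=T_k(\bar g)$ for Theorem 1, and $\tau=S_k(\bar g)$ for Theorem 9. Both functionals are $\Lambda$-Lipschitz by Theorem 2, and $\pi\|g-\bar g\|$ can be made arbitrarily small. It is therefore enough to prove the lower bound $\tau^2$ for each partition.

**Step 2: A perturbation that all $k$ proposals find hard to detect.** For a probability vector $a\in\mathbb R^p$ and for $\varphi,v\in(\mathbb R^d)^p$, define

$$
[\varphi,v]=\sum_i\pi_i\langle\varphi_i,v_i\rangle,\qquad
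I_a(v)=\rho\sum_ia_i\|v_i\|^2+\frac{\rho^2}{1-\rho}\Big\|\sum_ia_iv_i\Big\|^2 .
$$

We claim that for finite $k$ and any probability vectors $a^1,\dots,a^k$, there is a $v$ with

$$
\max_i\|v_i\|\le\Lambda,\qquad I_{a^j}(v)\le1\ \text{ for all }j,\qquad[\bar g,v]\ge\tau. \tag{7}
$$

For Theorem 9, we can also require $v_1,\dots,v_p$ to lie in a common ball of radius one.

Each constraint other than $[\bar g,v]\ge\tau$ defines a closed convex set with $0$ in its interior. Their support functions at $\varphi$, for the inner product $[\cdot,\cdot]$, are as follows.

* The set $\{\max_i\|v_i\|\le\Lambda\}$ gives $\Lambda\,\pi\|\varphi\|$.
* The common-ball constraint gives $\pi\|\varphi\|$ if $\pi(\varphi)=0$, and $+\infty$ otherwise.
* The set $\{I_a\le1\}$ gives at least $c(\varphi)$.

To check the last item, note that the support function is infinite if $\varphi_i\neq0$ for some $i$ with $a_i=0$. Otherwise put $G_i=\pi_i\varphi_i/a_i$, $\beta=\pi(\varphi)$, and $v_i=G_i/\rho-\beta$. Then $\sum_ia_iv_i=\chi^2\beta$. Expanding, and then using Cauchy–Schwarz, gives

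$$
I_a(v)=[\varphi,v]=\rho^{-1}\sum_ia_i\|G_i\|^2-\|\beta\|^2\ge c(\varphi)^2 .
$$

For $\varphi\ne0$, rescaling $v$ to have $I_a(v)=1$ proves the item.

By (4), the maximum of $[\bar g,v]$ over the compact intersection of these sets is at least

$$
\inf\Big\{\Lambda\,\pi\|\varphi_*\|+\pi\|\varphi_0\|+\sum_{j=1}^kc(\varphi_j):\ \ \varphi_*+\varphi_0+\sum_{j=1}^k\varphi_j=\bar g,\ \ \pi(\varphi_0)=0\Big\},
$$

where $\varphi_0=0$ in the case of Theorem 1. Since $c(\varphi_1+\varphi_*)\le c(\varphi_1)+\Lambda\,\pi\|\varphi_*\|$, this infimum is at least $\tau$. This proves (7).

Fix $\varepsilon>0$. The feasible set is the closure of its interior. We can therefore choose $v$ to be the first feasible point of a fixed countable dense set that has $[\bar g,v]\ge\tau-\varepsilon$. This choice is measurable in $(a^1,\dots,a^k)$.

**Step 3: The hard problems.** For $\theta\in[1-\delta,1+\delta]^p$, let $\Gamma_\theta$ equal $\theta_i\pi$ on $A_i$, and write $\mu_\theta=\mu_{\Gamma_\theta}$. Put $\rho'=\rho/(1-\delta)$, and take $\delta$ small enough that $\rho'(1+\delta)\le(1+\rho)/2$ and $\delta\le 1/2$. Below, $C$ denotes constants depending only on $\pi$, $f$, $\rho$ and the partition.

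The supplier answers a request $h$ with

$$
r=\rho'h/\pi(h).
$$

Let $a_i=\pi(h1_{A_i})/\pi(h)$. Both $\Gamma_\theta(r)$ and the efficiency equal $\rho'\,a\cdot\theta$, which lies in $[\rho,1)$. The supplier is therefore admissible. Its answers do not depend on $\theta$, so only the draws carry information.

Relative to $\theta=(1,\dots,1)$, the conditional likelihood ratio of the $n$th draw is

$$
\ell_n(\theta)=\begin{cases}\theta_i&\text{for a proposal draw in }A_i,\\[2pt](1-\rho'a\cdot\theta)/(1-\rho')&\text{for a miss},\\[2pt]\theta_i/(a\cdot\theta)&\text{for an exact draw in }A_i,\end{cases}
$$

where $a$ comes from the function $h$ used for that draw.

Give $\theta$ the prior under which the variables $t_i=(\theta_i-1)/\delta$ are independent, with density proportional to $(1-t^2)^3$ on $[-1,1]$. Call the density of this prior $\lambda$. We bound the Bayes risk uniformly over algorithms, so we may condition on any internal randomness and treat the algorithm as deterministic.

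Once the algorithm has finished, apply Step 2 to the proposals it actually drew from, padding the list if necessary. If $k=\infty$, there are at most $N$ such proposals, and we use $T_N\ge T_\infty$ or $S_N\ge S_\infty$. The resulting $v$ is a function of the complete transcript and does not otherwise depend on $\theta$.

**Step 4: The information in direction $v$.** For a $p\times p$ matrix $H$, write $H[v]=\sum_{i,l}H_{il}\langle v_i,v_l\rangle$. Let $H_n=-\nabla^2\log\ell_n(\theta)$, and let $J_n$ be its conditional expectation given $\theta$ and the first $n-1$ draws.

For a proposal draw, the matrix $J_n$ satisfies, for every $v$,

$$
J_n[v]=\rho'\sum_i\frac{a_i\|v_i\|^2}{\theta_i}+\frac{\rho'^2\big\|\sum_ia_iv_i\big\|^2}{1-\rho'a\cdot\theta}\le(1+C\delta)\,I_a(v).
$$

For an exact draw, $J_n[v]$ is the total variance of $v_i/\theta_i$ when $i$ has probabilities $a_i\theta_i/(a\cdot\theta)$. For our $v$, these vectors lie in a ball of radius $1+\Lambda\delta/(1-\delta)$. In both cases, therefore, $J_n[v]\le1+C\delta$ holds pathwise.

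Each entry of $M=\sum_{n\le N}(H_n-J_n)$ is a sum of martingale differences bounded by $C$, so $\mathbb E|M_{il}|\le C\sqrt N$. The bound $|M[v]|\le\Lambda^2\sum_{i,l}|M_{il}|$ holds however $v$ depends on the transcript. Consequently,

$$
\mathbb E\sum_{n=1}^NH_n[v]\le(1+C\delta)N+C\sqrt N. \tag{8}
$$

**Step 5: Integration by parts.** Fix the transcript, and with it $\hat\mu$ and $v$. Let

$$
P(\theta)=\lambda(\theta)\prod_n\ell_n(\theta),\qquad U=\sum_iv_i\,\partial_i\log P(\theta)\in\mathbb R^d .
$$

Here $P$ is the joint density of $\theta$ and the transcript, with respect to Lebesgue measure and the law of the transcript at $\theta=(1,\dots,1)$. Both $P$ and its gradient vanish on the boundary of the cube. We may assume that the Bayes risk is finite. Integrating by parts in $\theta$, and then integrating over transcripts, gives

$$
\mathbb E\langle\hat\mu-\mu_\theta,U\rangle=\mathbb E\sum_i\langle\partial_i\mu_\theta,v_i\rangle,\qquad
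\mathbb E\|U\|^2=\mathbb E\big[(-\nabla^2\log P)[v]\big]. \tag{9}
$$

The second identity uses $\int\partial_i\partial_lP\,d\theta=0$.

We have

$$
\partial_i\mu_\theta=\frac{\pi_i(\bar g_i+\mu-\mu_\theta)}{\sum_l\pi_l\theta_l},
$$

which is within $C\delta$ of $\pi_i\bar g_i$. The first quantity in (9) is therefore at least $\tau-\varepsilon-C\delta$.

The matrix $-\nabla^2\log\lambda$ is diagonal, with nonnegative entries $6(1+t_i^2)/\big(\delta^2(1-t_i^2)^2\big)$ of mean at most $C/\delta^2$. Combining this with $\|v_i\|\le\Lambda$ and (8) bounds the second quantity in (9). Cauchy–Schwarz now yields

$$
\mathbb E\|\hat\mu-\mu_\theta\|^2\ \ge\ \frac{\big((\tau-\varepsilon-C\delta)^+\big)^2}{(1+C\delta)N+C\sqrt N+C\delta^{-2}}
$$

for every algorithm. The worst-case risk is at least this Bayes risk. Multiply by $N$, and let $N\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in that order. ■

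### A.3. Proof of Theorem 6

(a) For $0<b<1$, a spherical cap of angular radius $\arcsin b$ has uniform measure

$$
\frac{\int_0^bx^{d-2}(1-x^2)^{-1/2}\,dx}{2\int_0^1x^{d-2}(1-x^2)^{-1/2}\,dx}\le\frac{b^{d-1}}2,
$$

as the substitution $x=by$ in the numerator shows. A union bound gives

$$
\nu(D_e\le t)\le\frac k2\,t^{(d-1)/2},\qquad0\le t<1. \tag{10}
$$

With $t_0=(k/2)^{-2/(d-1)}\le1$, it follows that

$$
\nu(D_e)\ge\int_0^{t_0}\Big(1-(t/t_0)^{(d-1)/2}\Big)\,dt=\frac{d-1}{d+1}\,t_0 .
$$

The lower bound in Theorem 5 gives the claim.

(b) We use the covering theorem of Wyner (1967): for a fixed acute angle $\phi$, the least number of caps of angular radius $\phi$ that cover the unit sphere in $\mathbb R^d$ is $(\sin\phi)^{-d}\mathrm e^{o(d)}$.

The case $k=\infty$ is covered by Theorem 5. To prove uniformity for finite $k$, take any sequence of problems and values of $k$ with $d\to\infty$, and pass to a subsequence on which $k^{-2/d}\to D\in[0,1]$.

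If $D=1$, Corollary 3 gives $V_k(\rho)/m^2\le\psi(1)$. If $D<1$, fix $D'\in(D,1)$ and take $\sin^2\phi=D'$. For large $d$, the covering theorem supplies $k$ unit vectors with $\max_\omega D_e(\omega)\le D'$. Theorem 5 then gives $V_k(\rho)/m^2\le\psi(D')$. Letting $D'\downarrow D$ shows that $\limsup V_k(\rho)/m^2\le\psi(D)$.

For isotropic problems with $k\ge2$, the argument of $\psi$ in part (a) tends to $D$, which gives the matching lower bound. For $k=1$, the formula is exact by Corollary 3. ■
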